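# A ONE-STEP PROOF THAT DETECTING CRITICAL NODES IS NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The CRITICAL NODE PROBLEM asks whether deleting at most $k$ nodes of a graph can leave at most $K$ connected pairs. Arulselvan, Commander, Elefteriadou, and Pardalos showed that it is NP-complete. We prove this theorem, both when $K$ is part of the input and for each fixed $K\ge 0$, by a single reduction from the definition of NP. No hardness result is assumed, not even the Cook–Levin theorem. The well-known one-line deduction from VERTEX COVER is shorter, but it quotes the case $K=0$ of the theorem. Our simplification concerns the complete proof, including that case, and it is assembled from classical ideas.

## 1. INTRODUCTION

In the CRITICAL NODE PROBLEM (CNP), we may remove $k$ nodes from a graph, and we want as few pairs of the surviving nodes as possible to be joined by a path. The problem models vaccination with a limited supply, the disruption of communication networks, and the search for weak points in transportation systems [2]. Addis et al. [1] study it on special classes of graphs, and its parameterized complexity is treated in [6, 8].

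Arulselvan et al. [2] proved that the recognition version is NP-complete. They attach a clique to every node of an INDEPENDENT SET instance, and they analyze the result with two lemmas on component sizes and an exchange argument. Hermelin et al. [6] point out that the theorem follows at once from the NP-completeness of VERTEX COVER, which is the case where no connected pair may remain (see also [8]). This is the shortest argument we know, and for a reader who grants the hardness of VERTEX COVER we do not improve on it. However, the result it quotes is itself a case of the theorem, and that case carries all of the difficulty.

Written out in full, the argument is a chain of reductions. Cook [4] encodes a computation as a Boolean formula (see also Levin [9]), and Karp [7] passes from formulas to CLIQUE and then to VERTEX COVER. Other starting points have been proposed. Savelsbergh and van Emde Boas [11] begin with a tiling problem. Bodlaender [3], whose work is the closest to ours, encodes computations in a variant of graph coloring and then transforms that problem into INDEPENDENT SET. Each of these routes passes through an intermediate problem.

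We build the graph directly. Its nodes are the possible four-entry pieces of a computation table, and its edges join pieces that contradict each other. Correctness rests on one induction and one count. The ingredients are not ours. Checking a table through small windows is the standard method for the Cook–Levin theorem [10, 12]. Graphs that record the consistency of partial assignments appear in Karp [7] and in Feige et al. [5]. Our contribution is to apply the second device directly to the first, so that the logical encoding and the intermediate problems disappear. This shortcut may well be folklore, and we claim no new hardness result.

The paper is organized as follows. Section 2 defines the problem, proves the theorem, and gives a short independent verification of the reduction used in [2]. Section 3 summarizes what has been simplified.

## 2. PROBLEM DEFINITION

Graphs are finite, simple, and undirected. If the components of $G$ have sizes $\sigma_1,\sigma_2,\dots$, then the number of connected pairs in $G$ is
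$$f(G)=\sum_h \frac{\sigma_h(\sigma_h-1)}{2}.$$
The ends of an edge form a connected pair, so
$$f(G)\ge |E(G)|. \tag{1}$$
We write $G-A$ for the graph left after deleting the node set $A$.

**$K$-CRITICAL NODE PROBLEM ($K$-CNP)**

INPUT: A graph $G=(V,E)$ and an integer $k\ge 0$.

QUESTION: Is there a set $A\subseteq V$ with $|A|\le k$ and $f(G-A)\le K$?

The integer $K\ge0$ may be fixed in advance or supplied with the input. We treat both versions.

### 2.1. Computational Complexity

We use the definition of NP by verifiers. A language $L$ is in NP if there are a deterministic one-tape Turing machine $M$ and polynomials $p$ and $T$ with the following properties. For every word $x$ and every $y\in\{0,1\}^{p(|x|)}$, the machine accepts or rejects $x\#y$ within $T(|x|)$ steps. Moreover, $x\in L$ if and only if $M$ accepts $x\#y$ for some such $y$.

As usual, the tape cells are indexed by the integers, and the input begins in cell $0$ with blanks on both sides. The head starts in cell $0$ and moves at most one cell per step. A halted configuration repeats forever. Fix $L$, $M$, and $x$, and write $T$ for $T(|x|)$. By enlarging the polynomial, we may assume that $T\ge |x|+1+p(|x|)$.

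For the run on $x\#y$, let $c_y(t,i)$ be the symbol in cell $i$ after $t$ steps, paired with the state if the head is on that cell. These entries lie in a finite alphabet $\Sigma$. In one step, an entry can be affected only by a head on its own cell or on a neighboring cell. Hence the transition table of $M$ gives a fixed map $\varphi:\Sigma^3\to\Sigma$ such that
$$c_y(t,i)=\varphi\big(c_y(t-1,i-1),\,c_y(t-1,i),\,c_y(t-1,i+1)\big)\qquad(t\ge1). \tag{2}$$

Let $R$ be the set of integer points $(t,i)$ with $0\le t\le T$ and $|i|\le 2T-t$. Call the points of $R$ with $t\ge1$ *sites*, and let $m$ be their number. The *window* of a site $(t,i)$ consists of the four points that occur in (2):
$$(t-1,i-1),\quad (t-1,i),\quad (t-1,i+1),\quad (t,i).$$
The union of the windows is $R$. A *tile* at a site assigns an element of $\Sigma$ to each point of its window, subject to three conditions.

- **(a)** The fourth value is $\varphi$ of the first three.
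- **(b)** A value at a point $(0,j)$ is $0$ or $1$ if cell $j$ is a position of $y$. Otherwise it is the initial entry of cell $j$, which does not depend on $y$.
- **(c)** No value contains the rejecting state.

Two tiles *conflict* if they assign different values to some point.

**Lemma 1.** *We have $x\in L$ if and only if there are $m$ tiles, no two of which conflict.*

*Proof.* If $M$ accepts $x\#y$, then the restrictions of $c_y$ to the $m$ windows are such tiles.

Conversely, take $m$ tiles without conflicts. Distinct tiles at the same site conflict, so there is exactly one at each site. Together they define a function $c:R\to\Sigma$. By (b), row $0$ of $c$ agrees with row $0$ of $c_y$, where $y$ is read from the positions reserved for it. By (a), (2), and induction on $t$, we have $c=c_y$ throughout $R$.

At time $T$ the machine has halted, and its head is on a cell $i$ with $|i|\le T$. Thus $(T,i)\in R$, and by (c) the state there is not the rejecting one. Hence $M$ accepts $x\#y$. ∎

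The theorem of [2] now follows by deleting tiles until the conflicts are gone.

**Theorem 1.** *The $K$-CNP is NP-complete for every fixed integer $K\ge0$, and also when $K$ is part of the input.*

*Proof.* We verify (1) membership in NP, and (2) that every $L\in\mathrm{NP}$ reduces to the problem in polynomial time.

**(1)** Given $A$, a depth-first search finds the components of $G-A$, and hence $f(G-A)$, in polynomial time.

**(2)** It suffices to treat a fixed $K$. Let $H$ be the graph whose nodes are the tiles and whose edges join conflicting tiles, and let $N$ be its number of nodes. There are $m=O(T^2)$ sites and at most $|\Sigma|^3$ tiles at each, so $H$ can be built in time polynomial in $|x|$.

If $N<m$, then $x\notin L$ by Lemma 1, and we output a fixed negative instance, such as $K+1$ disjoint edges with $k=0$. Otherwise we output
$$G=H\ \text{together with $K$ new isolated edges},\qquad k=N-m.$$

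If $x\in L$, keep the $m$ tiles given by Lemma 1 and delete the other $k$ tiles. Only the $K$ new edges remain, so exactly $K$ pairs are connected.

Conversely, suppose that $|A|\le k$ and $f(G-A)\le K$. Let $j$ be the number of nodes of $A$ outside $H$. At least $K-j$ new edges survive, so by inequality (1) at most $j$ edges of $H$ survive. Also, at least $N-(k-j)=m+j$ tiles survive. Discarding one end of each surviving edge of $H$ leaves at least $m$ tiles without conflicts. By Lemma 1, $x\in L$. ∎

### 2.2. The Original Reduction

Inequality (1) also verifies the reduction of [2], with no need for its two lemmas or its exchange argument. This subsection is not used in the proof of Theorem 1.

Let $G$ have $n$ nodes, and let $r\ge1$. Form $\overline G$ by extending each node of $G$ to its own $r$-clique, using $r-1$ new nodes. For $0\le s\le n$, the threshold chosen in [2] is
$$B=s\binom r2+(n-s)\binom{r-1}2=n\binom r2-(n-s)(r-1).$$

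**Proposition 1.** *The graph $G$ has an independent set of size $s$ if and only if $f(\overline G-A)\le B$ for some set $A$ of at most $n-s$ nodes.*

*Proof.* Given the independent set, delete the other $n-s$ nodes of $G$. The remaining graph is a disjoint union of $s$ cliques of size $r$ and $n-s$ cliques of size $r-1$, so it has $B$ connected pairs.

Conversely, let $A$ be as stated. Each deleted node lies on $r-1$ of the $n\binom r2$ edges of the attached cliques, so at least $B$ of these edges survive. By inequality (1), no other edge survives. The surviving nodes of $G$ are therefore independent, and there are at least $s$ of them. ∎

## 3. CONCLUSION

We have proved the NP-completeness of the $K$-CNP, for every fixed $K\ge 0$ and for $K$ given in the input, from the definition of NP alone. Compared with [2], the proof needs no convexity estimate, exchange argument, or prior hardness theorem.

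Compared with the complete proof through VERTEX COVER, it keeps only the local rule (2) and one conflict graph. It needs no Boolean variables, no clauses forcing one symbol per cell, no conversion to conjunctive normal form, and no subsequent translation of a formula into a graph. The single definition of a conflict forces both a unique tile at each site and agreement between overlapping sites. The saving lies in this complete argument, since the deduction from the case $K=0$ was already immediate.
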